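# On the Nearly Optimal Size of W-Mappings Generated by Half-Space Projections for the Interpolation and Approximation of Contractions in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many elementary operations are needed to build a prescribed contraction from projections onto half-spaces. Fix $d$, $m$, and $0<\delta<1$. Every $\delta$-Lipschitz mapping from $N$ points of $\mathbb R^d$ into $\mathbb R^m$ is shown to be exactly the restriction of a product of projections onto half-spaces of a larger Euclidean space, whose normals have $O(N\log^{17}(2\Delta))$ nonzero entries in total. Here $\Delta$ is the ratio of the largest to the smallest distance between the points. In general, $mN$ entries are necessary. We also prove that the worst-case size of a $W$-mapping of half-space projections which approximates a $\delta$-Lipschitz mapping of the unit cube within $\varepsilon$ is $\varepsilon^{-d}$, up to logarithmic factors. The same order holds for residual networks with nonexpansive ReLU blocks. For $\delta=1$, we show only that the exponent lies between $d$ and $d+5$.

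## 1. Introduction

All norms below are Euclidean norms or the corresponding operator norms. For $w\ge d$, we identify $\mathbb R^d$ with the span of the first $d$ coordinate vectors of $\mathbb R^w$. We write $t_+=\max\{t,0\}$, coordinatewise for vectors. Recall that a mapping $f$ from a subset $X$ of $\mathbb R^d$ into $\mathbb R^m$ is a *contraction with coefficient* $\delta\in(0,1)$ if

$$\|f(x)-f(y)\|\le\delta\|x-y\|,\quad\forall x,y\in X,\tag{1.1}$$

and that it is *nonexpansive* if (1.1) holds with $\delta=1$.

The *$W$-mapping* generated by nonexpansive self-mappings $S_1,\dots,S_n$ and weights $\mu_1,\dots,\mu_n\in(0,1)$ is the nonexpansive mapping given by

$$U_{n+1}=I,\qquad U_k=\mu_kS_kU_{k+1}+(1-\mu_k)I,\qquad W_n=U_1\tag{1.2}$$

(see [1]). Building on the viscosity methods of Moudafi [2] and Marino and Xu [3], Tianchai [4] studied the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)Q_nx_n.\tag{1.3}$$

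Here $A$ and $B$ are strongly positive operators, and $Q_n$ averages finitely many forward-backward mappings with a $W$-mapping built from two infinite families of strict pseudocontractions. Under suitable conditions on the data, he proved that the steps of (1.3) are eventually contractions and that $\{x_n\}$ converges strongly to a common solution.

Such schemes assemble complicated mappings from simple ones by operations that preserve nonexpansiveness. We ask how efficiently this can be done. The simplest nonlinear generator is the projection onto a half-space $L=\{z\in\mathbb R^w:\langle a,z\rangle\le b\}$ with $\|a\|=1$, namely

$$P_Lz=z-(\langle a,z\rangle-b)_+\,a.\tag{1.4}$$

A *relaxation product* is a finite product of such projections, that is, one sweep of the relaxation method for linear inequalities [5, 6]. The *size* of a relaxation product, or of a $W$-mapping generated by such projections, is the total number of nonzero entries of its normals $a$. For a relaxation product, the size bounds both the number of parameters and, up to a constant factor, the arithmetic cost of one evaluation.

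If no particular form is prescribed, nonexpansive interpolation is classical.

**Theorem K** (see [7]). *Every nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^d$.*

Building the extension from elementary nonexpansive factors is more delicate. Anil et al. [8] asked whether neural networks with weight matrices of norm at most one and sorting activations approximate all nonexpansive functions. Murari et al. [9] obtained scalar approximation theorems for architectures using the *residual blocks*

$$z\mapsto z-\tau A^{\top}(Az+b)_+,\qquad 0<\|A\|\le1,\quad 0\le\tau\le2.\tag{1.5}$$

These blocks are nonexpansive, because $z\mapsto A^\top(Az+b)_+$ is firmly nonexpansive, and they include (1.4). The size of a block is the number of nonzero entries of $A$. Very recently, Goujon proved the following theorem.

**Theorem G** (see [10]). *ReLU networks whose weight matrices have norm at most one are dense, uniformly on compact sets, in the nonexpansive mappings from $\mathbb R^d$ into $\mathbb R^m$.*

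Murari et al. [11] proved vector-valued density for several architectures, one of which alternates residual blocks with nonexpansive affine mappings. In these density theorems the width and depth are arbitrary. Depth bounds with unrestricted width are studied in [12]. Without norm constraints, $O(\varepsilon^{-d}\log(1/\varepsilon))$ weights suffice to approximate a Lipschitz function on a cube within $\varepsilon$ [13], and very deep networks need even fewer [14], but the layers of those networks are not required to be nonexpansive. To our knowledge, the optimal exponent of the size under the nonexpansiveness constraint has not been determined before.

In this paper, we prove the following for fixed $d$, $m$, and $\delta\in(0,1)$, allowing auxiliary coordinates.

(i) Every contraction with coefficient $\delta$ on $N$ points is interpolated exactly by a relaxation product of size $O(N\log^{17}(2\Delta))$. The *spread* $\Delta$ is the ratio of the largest to the smallest distance between distinct points. Size $mN$ is necessary in general (Theorem 3.3).

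(ii) The worst-case size needed to approximate such a contraction within $\varepsilon$ on $[0,1]^d$ lies between constant multiples of $\varepsilon^{-d}/\log(1/\varepsilon)$ and $\varepsilon^{-d}\log^{17}(1/\varepsilon)$ (Theorem 3.4).

(iii) For $\delta=1$, the lower bound in (ii) persists and size $O(\varepsilon^{-d-5})$ suffices (Proposition 3.5). We do not determine the exponent in this case.

The proof of (i) has three stages. We first express the contraction property by a sparse linear complementarity system. We then compute a small multiple of a solution of that system. Finally, we use this small vector repeatedly, almost without consuming it, to convert the input into the output.

Several ingredients have known antecedents. The motion through the points $(\alpha x,\beta Tx)$ is the one used for the Kneser–Poulsen problem (see [15]). The affine functions $\ell_x$ below are of the kind used in the Fitzpatrick-function proof of Theorem K [16]. Lemma 3.2 combines Yannakakis's link between nonnegative factorizations and linear systems [17] with the decomposition into well-separated pairs used in multipole methods [18, 19]. Lemmas 2.3 and 3.1 use ideas from Assouad's embedding [20] and McShane's extension formula [21]. The reuse of a small auxiliary vector resembles the catalysts of [22]. The lower bound in (ii) is a metric entropy argument [23].

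## 2. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d,m,\delta$ and on any parameters declared fixed.

Let $Z$ and $Z'$ be vector-valued functions on the same set. We say that $Z'$ is *obtained from $Z$ at cost $\nu$* if one relaxation product of size at most $\nu$ sends every $(Z(x),0)$ to a vector in which certain specified coordinates equal $Z'(x)$. Such constructions may be performed in succession, or side by side on disjoint sets of coordinates, and their costs add. Unused coordinates, which are equal to zero, are always available.

**Lemma 2.1.** *Let $0<\rho<1$.*

(1) *If $A:\mathbb R^k\to\mathbb R^l$ is affine with Lipschitz constant at most $1-\rho$, then $Au$ is obtained from $u$ at cost $O((k+l)^2/\rho)$, in any $l$ other coordinates that are initially zero.*

(2) *The number $(1-\rho)|t|$ is obtained from $t\in\mathbb R$ at cost $O(1/\rho)$.*

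*Proof.* The projection onto a hyperplane is a product of two half-space projections. Projecting the component in a given plane onto a line of that plane, while keeping the orthogonal component, is a projection onto a hyperplane.

Put $n=\lceil2/\rho\rceil$, $\varphi=\pi/(2n)$, and $\gamma=\cos^n\varphi$. Then $\gamma\ge1-\pi^2/(8n)>1-\rho$. In $\mathbb R^2$, successive projections onto the lines through $0$ at angles $\varphi,2\varphi,\dots,n\varphi$ send $(t,0)$ to $(0,\gamma t)$. Now project onto a line that meets the second axis at height $y_0$ and at angle $\psi\in(0,\pi/2)$, and then back onto that axis. This has the effect

$$(0,y)\mapsto(0,\ y\cos^2\psi+y_0\sin^2\psi).\tag{2.1}$$

Hence $O(1/\rho)$ projections realize $(t,0)\mapsto(0,\lambda t+\lambda')$ for any $\lambda\in(0,1-\rho]$ and $\lambda'\in\mathbb R$.

For (1), let $\sum_i\lambda_iv_iu_i^\top$, with all $\lambda_i>0$, be a singular value decomposition of the linear part of $A$. Apply the construction above in each of the mutually orthogonal planes spanned by $(u_i,0)$ and $(0,v_i)$. Complete the $v_i$ to an orthonormal basis of $\mathbb R^l$. The remaining components of $Au$ are constants, and each is set by one hyperplane projection.

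For (2), project for $j=1,\dots,n$ onto the half-plane of polar angles $[j\varphi,j\varphi+\pi]$ and then onto that of polar angles $[-j\varphi,\pi-j\varphi]$. After stage $j$, the image of $(t,0)$ has norm $|t|\cos^j\varphi$. Its angle is $j\varphi$ if $t>0$ and $\pi-j\varphi$ if $t<0$. We arrive at $(0,\gamma|t|)$ and finish with (2.1). □

**Lemma 2.2.** *Fix an integer $\kappa\ge1$. Let $S$ be a skew-symmetric $w\times w$ matrix with at most $\kappa$ nonzero entries in each row, all of modulus at most $\tau$. Let $g\in\mathbb R^w$, $0<\rho<1$, and*

$$\theta=(1-\rho)^3(1+\kappa^2\tau^2)^{-1/2}.\tag{2.2}$$

*Then $\theta(z+Sz)+g$ is obtained from $z$ at cost $O(w/\rho)$.*

*Proof.* First replace each $z_i$ by $\kappa$ copies of $z_i/\sqrt\kappa$. Secondly, assign to each pair $i<j$ with $S_{ij}\ne0$ one copy for $i$ and one for $j$, using no copy twice. Apply to these two copies the matrix

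$$\begin{pmatrix}1&\kappa S_{ij}\\-\kappa S_{ij}&1\end{pmatrix},$$

and divide all copies, assigned or not, by $(1+\kappa^2\tau^2)^{1/2}$. Thirdly, add the copies for each $i$ and divide by $\sqrt\kappa$.

The result is $(1+\kappa^2\tau^2)^{-1/2}(z+Sz)$. Each of the three stages consists of $O(w)$ nonexpansive linear mappings acting on disjoint groups of $O(1)$ coordinates. Multiply each stage by $1-\rho$, add $g$ in the last one, and apply Lemma 2.1(1). □

In the next two lemmas, $J\ge2$ is an integer and $X\subset\mathbb R^d$ is a set of $N$ points such that

$$0\in X,\qquad 2^{-J}\le\|x-p\|\le1\quad\text{for distinct }x,p\in X.\tag{2.3}$$

**Lemma 2.3.** *There exist a mapping $g$ on $X$ with $O(J)$ coordinates and vectors $\mathbf 1_p$ of zeros and ones, all with the same number of ones, such that*

$$\langle\mathbf 1_p,g(p)\rangle=0,\qquad\langle\mathbf 1_p,g(x)\rangle\ge\frac{\|x-p\|}{8\sqrt d},\quad\forall x,p\in X.\tag{2.4}$$

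*For fixed $\zeta\in(0,1)$ and $C_1\ge1$, up to $C_1J$ copies of $\eta g(x)$ are obtained from $\zeta x$ at cost $O(J^4)$, for some $\eta\in[c/J,1]$.*

*Proof.* Put $r_j=2^{-j}$. For $1\le i\le d$, $0\le j\le J+2+\lceil\log_2\sqrt d\rceil$, and $0\le l\le7$, let

$$g_{ijl}(x)=\big(\operatorname{dist}(x_i,\ r_j(l+8\mathbb Z))-r_j\big)_+.$$

For every pair $(i,j)$, let $\mathbf 1_p$ select one $l$ with $\operatorname{dist}(p_i,r_j(l+8\mathbb Z))\le r_j/2$. The selected functions vanish at $p$.

If $x\ne p$, choose $i$ with $|x_i-p_i|\ge\|x-p\|/\sqrt d$, and choose $j$ with $2r_j<|x_i-p_i|\le4r_j$. By (2.3), this $j$ is in the allowed range. For the selected $l$, the distance from $x_i$ to $r_j(l+8\mathbb Z)$ is at least $3r_j/2$. Thus $g_{ijl}(x)\ge r_j/2\ge|x_i-p_i|/8$, which proves (2.4).

To compute $g_{ijl}$, put $Q=8r_j$ and translate $x_i-lr_j$ by a fixed multiple of $Q$ into $[0,16]=[0,2^{j+1}Q]$. For $k\ge1$, the mapping $t\mapsto|t-2^{k-1}Q|$ sends $[0,2^kQ]$ into $[0,2^{k-1}Q]$ and preserves the distance to $Q\mathbb Z$. On $[0,Q]$, that distance is $Q/2-|t-Q/2|$. Hence $g_{ijl}$ is computed by $O(J)$ absolute values and affine isometries of $\mathbb R$, followed by one positive part. We insert identities so that all these chains have the same length.

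There are $O(J^2)$ values to compute. By Lemma 2.1(1) with $\rho=1/2$, we obtain for each of them an input $\eta_0x_i$, with a common $\eta_0\in[c/J,1]$, at total cost $O(J^4)$. Now run the chains using Lemma 2.1 with $\rho=1/J$, scaling each translation by the current amplitude. Each chain costs $O(J^2)$ and reduces the amplitude by a factor $(1-1/J)^{O(J)}\ge c$. □

## 3. Main Results

The first lemma computes a small multiple of a Lipschitz vector function having few nonzero coordinates at each point.

**Lemma 3.1.** *Assume (2.3), and fix $\zeta\in(0,1)$ and $C_0\ge1$. Let $\phi=(\phi_k)$ be a finite family of real functions on $X$, each $C_0$-Lipschitz and bounded in modulus by $C_0$. Suppose that at most $C_0J$ of them are nonzero at any one point. Then, for some $\sigma\in[cJ^{-2},1]$, the vector $\sigma\phi(x)$ is obtained from $\zeta x$ at cost $O(NJ^4)$.*

*Proof.* We may assume that $\phi_k\ge0$. Indeed, positive and negative parts can be computed separately and combined by $(s,t)\mapsto(s-t)/2$, using Lemma 2.1. Functions that vanish identically cost nothing, so we omit them. Put $B=C_0J$. There are at most $NB$ pairs $(k,p)$ with $\phi_k(p)>0$.

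By Lemma 2.3, we prepare $O(J)$ copies of $z(x)=\eta g(x)$. For $\sigma>0$, put

$$n_p=\frac{8\sqrt d\,(C_0+1)\sigma}{\eta}\,\mathbf 1_p,\qquad\tau=\|n_p\|.$$

Then $\langle n_p,z(p)\rangle=0$, and (2.4) gives

$$\sigma\phi_k(x)+\langle n_p,z(x)\rangle\ge\sigma\phi_k(p)+\sigma\|x-p\|.\tag{3.1}$$

Choose the initial value of $\sigma$ so that $\tau\sqrt B=1/4$. Then $cJ^{-2}\le\sigma\le1$. Later $\sigma$ will only decrease, and $n_p$ and $\tau$ will always refer to its current value.

Firstly, we approximate $\sigma\phi$. Suppose that a vector $y=y(x)$ has been obtained with

$$0\le y\le\sigma\phi(x),\qquad\|y-\sigma\phi(x)\|\le\sigma\vartheta,\quad\forall x\in X.\tag{3.2}$$

Initially this holds with $y=0$ and $\vartheta=C_0\sqrt B$. Take an unused copy $z$ of $z(x)$, and project once, in any order, onto each of the half-spaces

$$L_{kp}=\{(z,y):y_k+\langle n_p,z\rangle\ge\sigma\phi_k(p)\},\qquad\phi_k(p)>0.\tag{3.3}$$

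By (3.1), they all contain $(z(x),\sigma\phi(x))$. The distance to this point cannot increase, so $\|z-z(x)\|\le\sigma\vartheta$ throughout the sweep.

The coordinate $y_k$ never decreases. Whenever it increases, the new point lies on the boundary of some $L_{kp}$, and (3.1) gives $y_k\le\sigma\phi_k(x)+\tau\sigma\vartheta$. If $\phi_k(x)>0$, then the projection onto $L_{kx}$ ensures that $y_k\ge\sigma\phi_k(x)-\tau\sigma\vartheta$. If $\phi_k(x)=0$, this lower bound is automatic. Therefore, after the sweep,

$$|y_k-\sigma\phi_k(x)|\le\tau\sigma\vartheta\quad\text{for all }k.$$

It follows that $(y_k-\tau\sigma\vartheta)_+$ lies in $[0,\sigma\phi_k(x)]$ and within $2\tau\sigma\vartheta$ of $\sigma\phi_k(x)$. At most $B$ of these errors are nonzero, so the error vector has norm at most $\sigma\vartheta/2$. Using Lemma 2.1, replace each $y_k$ by $(1-1/J)(y_k-\tau\sigma\vartheta)_+$. Then (3.2) holds with $(1-1/J)\sigma$ and $\vartheta/2$ in place of $\sigma$ and $\vartheta$.

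One such round costs $O(NJ^2)$. After $O(J)$ rounds, a number that does not depend on $\eta$ or $\sigma$, we have $\vartheta\le2^{-J-1}$ and still $\sigma\ge cJ^{-2}$.

Next, we remove the remaining error. Put $t_k(p)=\sigma\phi_k(p)-y_k(p)\ge0$. Take one more copy of $z(x)$ and perform a last sweep, in increasing order of $k$, with the right side in (3.3) replaced by

$$\sigma\phi_k(p)+\tau^2\sum_{l\le k}t_l(p).\tag{3.4}$$

We show by induction along this sweep that, on the input $x$, the projection indexed by $(k,x)$ adds $t_k(x)$ to $y_k$ and $t_k(x)n_x$ to $z$, while all other projections do nothing.

At the index $(k,x)$, the induction hypothesis gives $\langle n_x,z\rangle=\tau^2\sum_{l<k}t_l(x)$. The inequality is therefore violated by exactly $(1+\tau^2)t_k(x)$. Its normal has squared length $1+\tau^2$, so the projection acts as claimed.

At an index $(k,p)$ with $p\ne x$, we use $\langle n_p,n_x\rangle\ge0$, (3.1), and (3.2) to get

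$$y_k+\langle n_p,z\rangle\ge\sigma\phi_k(p)+\sigma2^{-J}-\sigma\vartheta\ge\sigma\phi_k(p)+\sigma\vartheta.$$

This is at least (3.4), because $\tau^2\sum_lt_l(p)\le\tau^2\sqrt B\,\sigma\vartheta\le\sigma\vartheta$. The induction is complete, and the last sweep ends with $y=\sigma\phi(x)$ for every $x\in X$. □

The second lemma expresses the contraction property by a sparse complementarity system with bounded coefficients.

**Lemma 3.2.** *Let $X\subset\mathbb R^d$ have $N$ points, diameter $1$, and spread $\Delta$, and let $0\in X$. Let $T:X\to\mathbb R^m$ be a contraction with coefficient $\sqrt\delta$ such that $T0=0$. Then there exist an integer $J\ge2$ satisfying (2.3) and $J\le C\log(2\Delta)$, vector functions $a,b$ on $X$ with $O(NJ)$ coordinates, matrices $E,F,G$, and constant vectors $g,g'$ with the following properties.*

(1) *For every $x\in X$, the vector $s(x)=-Ex+FTx+Gb(x)+g$ satisfies*

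$$a(x)\ge0,\qquad s(x)\ge0,\qquad\langle a(x),s(x)\rangle=0.\tag{3.5}$$

(2) *For every $x\in X$,*

$$E^\top a(x)=x,\qquad F^\top a(x)=Tx,\qquad G^\top a(x)=g'.\tag{3.6}$$

(3) *Every row and column of $E,F,G$ has $O(1)$ nonzero entries, all of modulus $O(1)$.*

(4) *Every coordinate of $a$ and $b$ is $O(1)$ in modulus and $O(1)$-Lipschitz. At each point, only $O(J)$ of these coordinates are nonzero.*

*Proof.* Put $q(x)=\frac12(\|x\|^2-\|Tx\|^2)$ and $\xi(x)=(x,Tx,q(x))$. For $e=(e',e'',e''')\in\mathbb R^d\times\mathbb R^m\times\mathbb R$, define

$$\ell_x(e)=q(x)+e'''-\langle x,e'\rangle+\langle Tx,e''\rangle.$$

Then

$$K(x,p):=\ell_x(\xi(p))=\tfrac12\big(\|x-p\|^2-\|Tx-Tp\|^2\big)\ge\tfrac{1-\delta}2\|x-p\|^2.\tag{3.7}$$

We also have

$$\ell_x(e)=K(x,p)+\ell_p(e)-\langle x-p,e'-p\rangle+\langle Tx-Tp,e''-Tp\rangle,\tag{3.8}$$

since both sides are affine in $e$, have the same gradient, and agree at $e=\xi(p)$.

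Fix a simplex $\Sigma\subset\mathbb R^{d+m+1}$ containing the ball of radius $4d$ about $0$. Let $R$ be the largest norm of its vertices, and put $\Lambda=6R/(1-\delta)$. Let $J$ be the least integer with $(\Lambda+1)2^{-J}<1/\Delta$. It has the stated properties.

Firstly, we construct a hierarchy of simplices. For $0\le j\le J$ and $\bar v\in2^{-j}\mathbb Z^d$, write $v=(j,\bar v)$, $r_v=2^{-j}$, and

$$\lambda_v(x)=\prod_{i=1}^d\big(1-|x_i-\bar v_i|/r_v\big)_+.$$

Call $v$ a *node of level $j$* if $\lambda_v(p_v)>0$ for some $p_v\in X$, and fix such a point $p_v$. There are at most $2^dN$ nodes of each level, and

$$\lambda_v(x)>0\ \Longrightarrow\ \|x-p_v\|\le2\sqrt d\,r_v.\tag{3.9}$$

For nodes $v$ of level $j$ and $u$ of level $j+1$, put $c_{uv}=\lambda_v(\bar u)$. Piecewise multilinear interpolation gives, on $X$,

$$\sum_v\lambda_v=1,\qquad\lambda_v=\sum_uc_{uv}\lambda_u,\qquad\sum_vc_{uv}=1.\tag{3.10}$$

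In the last sum it is enough to sum over nodes, since $\lambda_v(\bar u)>0$ implies $\lambda_v(p_u)>0$. For the same reason,

$$c_{uv}>0\ \Longrightarrow\ \|p_u-p_v\|\le2\sqrt d\,r_v.\tag{3.11}$$

For each node $v$, consider the affine bijection

$$\Theta_v(e)=\left(\frac{e'-p_v}{r_v},\ \frac{e''-Tp_v}{r_v},\ \frac{\ell_{p_v}(e)}{r_v^2}\right).$$

Let $e_{vi}$ be the vertices of $\Theta_v^{-1}(\Sigma)$, and let $\omega_{vi}$ be the corresponding barycentric coordinates, which are affine functions on the whole space. If $\lambda_v(x)>0$, then (3.7) and (3.9) give $\|\Theta_v(\xi(x))\|^2\le8d+4d^2\le(4d)^2$. Hence all $\omega_{vi}(\xi(x))$ are then nonnegative. By (3.8),

$$|\ell_x(e_{vi})-K(x,p_v)|\le Rr_v^2+2Rr_v\|x-p_v\|.\tag{3.12}$$

Together with (3.7) and the choice of $\Lambda$, this yields

$$\|x-p_v\|\ge\Lambda r_v\ \Longrightarrow\ \ell_x(e_{vi})\ge0.\tag{3.13}$$

Next, we define the system. Put $\chi_v(x)=\min\{1,(\Lambda+1-\|x-p_v\|/r_v)_+\}$ and

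$$a_{vi}(x)=r_v\lambda_v(x)\,\omega_{vi}(\xi(x)),\qquad b_{vi}(x)=\chi_v(x)\,\ell_x(e_{vi})/r_v.\tag{3.14}$$

The vector $a$ has one further coordinate $a_{v*}=r_v\lambda_v$ for each node $v$ of level $J$. The vector $b$ has one further coordinate $b_*=q$. Thus $a\ge0$. Define $s$, with the same indices as $a$, by

$$\begin{aligned}
s_{vi}&=b_*+e'''_{vi}-\langle x,e'_{vi}\rangle+\langle Tx,e''_{vi}\rangle-b_{vi}&&(v\text{ of level }0),\\
s_{ul}&=2\sum_{v,i}c_{uv}\,\omega_{vi}(e_{ul})\,b_{vi}-b_{ul}&&(u\text{ of level at least }1),\\
s_{v*}&=\sum_i\omega_{vi}(\xi(p_v))\,b_{vi}&&(v\text{ of level }J).
\end{aligned}\tag{3.15}$$

These formulas define $E$, $F$, $G$, and $g$.

We prove (1). At level $0$, we have $r_v=1$ and $\chi_v=1$ on $X$, so $s_{vi}=0$. At level $J$, the functions $\chi_v$ and $\lambda_v$ vanish on $X\setminus\{p_v\}$, so $s_{v*}=\chi_v(x)K(x,p_v)/r_v=0$. For the other rows, since $\ell_x$ is affine and $r_v=2r_u$,

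$$s_{ul}(x)=\Big(\sum_vc_{uv}\chi_v(x)-\chi_u(x)\Big)\frac{\ell_x(e_{ul})}{r_u}.\tag{3.16}$$

If $\chi_u(x)>0$ and $c_{uv}>0$, then (3.11) gives

$$\|x-p_v\|\le\big(\tfrac{\Lambda+1}2+2\sqrt d\big)r_v\le\Lambda r_v,$$

so $\chi_v(x)=1$. The first factor in (3.16) is therefore nonnegative, and it vanishes when $\|x-p_u\|\le\Lambda r_u$. When $\|x-p_u\|>\Lambda r_u$, we have $s_{ul}(x)\ge0$ by (3.13) and $a_{ul}(x)=0$ by (3.9). This proves (3.5).

We prove (2). Summing over level $0$ gives $\sum_{v,i}a_{vi}e_{vi}=\xi(x)$ and $\sum_{v,i}a_{vi}=1$. Hence $E^\top a=x$, $F^\top a=Tx$, and $(G^\top a)_*=1$. For $v$ of level less than $J$, (3.10) gives

$$(G^\top a)_{vi}=2\sum_{u,l}c_{uv}\,\omega_{vi}(e_{ul})\,a_{ul}-a_{vi}=r_v\sum_uc_{uv}\lambda_u(x)\,\omega_{vi}(\xi(x))-a_{vi}=0.$$

For $v$ of level $J$, we have $(G^\top a)_{vi}=\omega_{vi}(\xi(p_v))a_{v*}-a_{vi}=0$, because $\lambda_v$ vanishes on $X\setminus\{p_v\}$. This proves (3.6).

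We prove (3). There are at most $3^d$ nodes of level $0$, and their vectors $e'_{vi}$ and $e''_{vi}$ are bounded. Every node occurs in only $O(1)$ nonzero coefficients $c_{uv}$. If $c_{uv}>0$, then $\Theta_v(e_{ul})$ is bounded, by (3.11) and by (3.12) applied at the node $u$ with $x=p_v$. Thus $\omega_{vi}(e_{ul})=O(1)$. Finally, $\Theta_v(\xi(p_v))=0$, so the coefficients in the last line of (3.15) are also bounded.

We prove (4). The coordinates attached to $v$ vanish unless $\|x-p_v\|<(\Lambda+1)r_v$. For a given $x$, this occurs for only $O(1)$ nodes of each level.

On the set of $x\in X$ with $\|x-p_v\|\le(\Lambda+2)r_v$, the function $K(\cdot,p_v)$ is $O(r_v^2)$ and $O(r_v)$-Lipschitz. By (3.8) and the definition of $\Theta_v$, the functions $\omega_{vi}(\xi(x))$ and $\ell_x(e_{vi})/r_v^2$ are bounded and $O(1/r_v)$-Lipschitz there. So are $\lambda_v$ and $\chi_v$. Hence the coordinates attached to $v$ are $O(r_v)$ and $O(1)$-Lipschitz on this set. The other points of $X$ lie at distance at least $r_v$ from their supports, so these coordinates are $O(1)$-Lipschitz on all of $X$. The function $b_*=q$ is also bounded and $O(1)$-Lipschitz on $X$. □

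**Theorem 3.3.** *Let $d,m\ge1$ and $\delta\in(0,1)$. Let $X\subset\mathbb R^d$ be a set of $N\ge2$ points with spread $\Delta$.*

(1) *For every contraction $f:X\to\mathbb R^m$ with coefficient $\delta$, there exist $w\ge\max\{d,m\}$ and a relaxation product $\Pi$ on $\mathbb R^w$, with range in $\mathbb R^m$, such that*

$$\Pi x=f(x),\quad\forall x\in X,\qquad\operatorname{size}(\Pi)\le C(d,m,\delta)\,N\log^{17}(2\Delta).\tag{3.17}$$

(2) *For Lebesgue almost every such $f$, every relaxation product that agrees with $f$ on $X$ has size at least $mN$.*

*Proof.* (1) A common dilation of all spaces does not change the normals, so we may assume that $X$ has diameter $1$. The construction will read its input and write its output through Lemma 2.1(1), which allows arbitrary translations. We may therefore also assume that $0\in X$ and $f(0)=0$.

Put $T=f/\sqrt\delta$ and $\lambda=\delta^{1/12}$, and apply Lemma 3.2 to $T$. By Lemma 2.1, we obtain $(\lambda x,\zeta x)$ from $x$ at cost $O(1)$, where $\zeta=\frac12\sqrt{1-\lambda^2}$. Apply Lemma 3.1 to the second block, with $\phi=(T,b,a)$. At cost $O(NJ^4)$, we have now obtained

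$$(\lambda x,\ \sigma Tx,\ \sigma b(x),\ \sigma a(x)),\qquad cJ^{-2}\le\sigma\le1.\tag{3.18}$$

Next, we increase the coefficient of $Tx$. For an integer $M\ge1$ to be chosen below, put $h=\lambda^4/(2M)$, $\alpha_0=\lambda$, $\beta_0=\sigma$, and

$$\alpha_{k+1}=\alpha_k-\frac h{\alpha_k},\qquad\beta_{k+1}=\beta_k+\frac h{\beta_k},\qquad0\le k<M.\tag{3.19}$$

By induction, $\alpha_k>0$, $\alpha_k^2\ge\lambda^2-2kh$, and $\beta_k^2\ge\sigma^2+2kh$. In particular,

$$\alpha_k\ge\sqrt{\lambda^2-\lambda^4},\qquad\beta_k\ge\sigma,\qquad\beta_M\ge\lambda^2.\tag{3.20}$$

Define

$$V_k(x)=(\alpha_kx,\ \beta_kTx,\ \sigma b(x)),\qquad D_k=\begin{pmatrix}-E/\alpha_k&F/\beta_k&G/\sigma\end{pmatrix}.$$

Lemma 3.2 gives

$$D_kV_k(x)+g=s(x),\qquad D_k^\top a(x)=\big(-x/\alpha_k,\ Tx/\beta_k,\ g'/\sigma\big).\tag{3.21}$$

Consider the mapping

$$\Psi_k(V,y)=\left(V+\frac h\sigma D_k^\top y-\frac h\sigma(0,0,g'),\ \ \Big(y-\frac h\sigma(D_kV+g)\Big)_+\right).\tag{3.22}$$

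By (3.5), we have $(\sigma a(x)-hs(x)/\sigma)_+=\sigma a(x)$. Together with (3.19) and (3.21), this gives the exact identity

$$\Psi_k\big(V_k(x),\sigma a(x)\big)=\big(V_{k+1}(x),\sigma a(x)\big),\quad\forall x\in X.\tag{3.23}$$

Before positive parts are taken, (3.22) is affine with linear part $I+S_k$, where

$$S_k=\frac h\sigma\begin{pmatrix}0&D_k^\top\\-D_k&0\end{pmatrix}.$$

This matrix is skew-symmetric and has order $O(NJ)$. By Lemma 3.2(3) and (3.20), each row has at most $\kappa=O(1)$ nonzero entries, all of modulus at most $\tau=C/(M\sigma^2)$.

Let $\rho=(1-\lambda)/(6M)$, and let $\theta$ be given by (2.2). Since the positive part is positively homogeneous, Lemma 2.2 and $O(NJ)$ coordinate half-space projections realize

$$z\mapsto\theta^{k+1}\Psi_k(\theta^{-k}z)$$

at cost $O(NJM)$. Apply these mappings to (3.18) for $k=0,\dots,M-1$. By (3.23), we obtain $\theta^M\beta_MTx$ at total cost $O(NJM^2)$.

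By Bernoulli's inequality,

$$\theta^M\ge1-3M\rho-\tfrac12M\kappa^2\tau^2\ge1-\frac{1-\lambda}2-\frac C{M\sigma^4}.$$

Since $\sigma\ge cJ^{-2}$, we can choose $M=O(J^8)$ so that $\theta^M\ge\lambda$. Then $\theta^M\beta_M\ge\lambda^3=\delta^{1/4}$. Therefore $f(x)=\sqrt\delta\,Tx$ is the obtained vector multiplied by a constant that is at most $\delta^{1/4}<1$.

Set all other coordinates to zero by hyperplane projections. Perform this last multiplication by Lemma 2.1(1), writing the result in the first $m$ coordinates, and again set the others to zero. We may discard the coordinates that were never used. The total size is then $O(NJ^{17})$, which proves (3.17).

(2) Up to relabeling and discarding auxiliary coordinates, there are finitely many patterns of nonzero entries of a given size $\nu$. For a fixed pattern, the unit normals and the offsets range over a manifold of dimension $\nu$. By (1.4), the first $m$ coordinates of the points $\Pi x$, $x\in X$, depend locally Lipschitz continuously on these parameters. If $\nu<mN$, the resulting subset of $\mathbb R^{mN}$ has measure zero. The contractions with coefficient $\delta$ form a set with nonempty interior in $\mathbb R^{mN}$, and (2) follows. □

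**Theorem 3.4.** *Let $d,m\ge1$ and $\delta\in(0,1)$. There exist $c,C,\varepsilon_0>0$, depending only on $d,m,\delta$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

(1) *Every contraction $f:[0,1]^d\to\mathbb R^m$ with coefficient $\delta$ is approximated uniformly within $\varepsilon$ by a relaxation product on some $\mathbb R^w$ of size at most*

$$C\varepsilon^{-d}\log^{17}(1/\varepsilon).\tag{3.24}$$

*The same holds for a $W$-mapping generated by a constant weight $\mu\in(0,1)$ and projections onto half-spaces having a common point.*

(2) *There exists such a contraction $f$ with the following property. Every mapping (1.2), on any $\mathbb R^w$, with weights in $[0,1]$ and generators of the form (1.5), whose first $m$ coordinates approximate $f$ uniformly within $\varepsilon$, has total size at least*

$$c\,\varepsilon^{-d}/\log(1/\varepsilon).\tag{3.25}$$

*In particular, this applies to relaxation products and to $W$-mappings of half-space projections.*

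*Proof.* (1) Take a uniform grid $X$ such that every point of the cube is within $\varepsilon/4$ of $X$, with $N=O(\varepsilon^{-d})$ and $\Delta=O(1/\varepsilon)$. Theorem 3.3 gives a product $\Pi=P_{L_1}\cdots P_{L_n}$ of size at most (3.24) that agrees with $f$ on $X$. Since both mappings are nonexpansive, they differ by at most $\varepsilon/2$ on the cube.

Add one coordinate $t$, and replace $L_i=\{\langle a_i,z\rangle\le b_i\}$ by $\{\langle a_i,z\rangle-\eta t\le b_i\}$ with $\eta>0$. This at most doubles the size, and all the new half-spaces contain $(0,t)$ for large $t$. As $\eta\to0$ and $\mu\to1$, the $W$-mapping they generate tends to $\Pi$ uniformly on the cube. This proves (1).

(2) Consider a mapping as in the statement, of size at most $\nu\ge1$. Then $n\le\nu$. Delete the zero rows of its matrices $A_k$. The functions $u_k(x)=U_kx-U_k0$ have norm at most $\sqrt d$ on the cube. They satisfy $u_{n+1}(x)=x$ and

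$$u_k=\mu_k\Big(u_{k+1}-\tau_kA_k^\top\big[(A_ku_{k+1}+b_k')_+-(b_k')_+\big]\Big)+(1-\mu_k)x,\tag{3.26}$$

where $b_k'=b_k+A_kU_{k+1}0$. Truncating the entries of $b_k'$ to $[-\sqrt d,\sqrt d]$ does not change (3.26) on the cube.

Thus $u_1$ is determined by its pattern of nonzero entries and by at most $4\nu$ bounded real parameters. After the auxiliary coordinates are relabeled, there are at most $(C\nu)^{C\nu}$ patterns.

Suppose that two such mappings have the same pattern and that their corresponding parameters differ by at most $t$. At a common argument $u_{k+1}$ of norm at most $\sqrt d$, the right sides of (3.26) differ by at most $C\sqrt\nu\,t$. They are also nonexpansive in $u_{k+1}$. Hence the two functions $u_1$ differ by at most $C\nu^2t$. Consequently, all these mappings fall into at most

$$(C\nu/\varepsilon)^{C\nu}\tag{3.27}$$

classes, within each of which the first coordinates of $u_1$ differ by at most $\varepsilon$.

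For small $\varepsilon$, the interior of the cube contains $M\ge c\varepsilon^{-d}$ disjoint closed balls of radius $3\varepsilon/\delta$. Let $p_i$ be their centers. The $2^M$ mappings

$$f(x)=\Big(\sum_{i=1}^M\pm(3\varepsilon-\delta\|x-p_i\|)_+,\ 0,\dots,0\Big)$$

are contractions with coefficient $\delta$. They vanish at $0$, and any two of them differ by $6\varepsilon$ at some point.

If a mapping approximates one of them within $\varepsilon$, then the first coordinate of its function $u_1$ does so within $2\varepsilon$. Approximants of different $f$ must therefore lie in different classes. If all these $f$ have approximants of size at most $\nu$, then (3.27) gives $C\nu\log(C\nu/\varepsilon)\ge c\varepsilon^{-d}$. This implies (3.25). □

For $\delta=1$, the lower bound (3.25) remains valid, since the class of mappings is larger. A single-scale version of (3.19) gives the following weaker upper bound.

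**Proposition 3.5.** *For $0<\varepsilon<1/4$, every nonexpansive $T_0:[0,1]^d\to\mathbb R^m$ is approximated uniformly within $\varepsilon$ by a relaxation product on some $\mathbb R^w$ of size at most $C(d,m)\varepsilon^{-d-5}$.*

*Proof.* It suffices to obtain the error $O(\varepsilon)$. Put $T=(1-\varepsilon)(T_0-T_00)$, and define $q$ and $K$ as in Lemma 3.2. Let $X$ be a uniform grid with spacing in $[\varepsilon/2,\varepsilon]$. Then $K(x,p)\ge\varepsilon^3/8$ for distinct $x,p\in X$.

Run (3.19) with $\alpha_0=1$, $\beta_0=\varepsilon$, and $h=c\varepsilon^5$, up to the first index $M$ with $\alpha_M<2\varepsilon$. Then $M=O(1/h)$ and $\alpha_M\ge\varepsilon$. The sum $\alpha_k^2+\beta_k^2$ increases by at most $2h^2/\varepsilon^2$ at each step, so $\beta_M=1+O(\varepsilon^2)$. Put

$$Z_k(x)=\big(\alpha_kx,\ \beta_kTx,\ \varepsilon q(x)+kh/\varepsilon\big),\qquad n_{kp}=\big(-p/\alpha_k,\ Tp/\beta_k,\ 1/\varepsilon\big).$$

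Then $\|n_{kp}\|\le C/\varepsilon$, and

$$Z_{k+1}(p)=Z_k(p)+hn_{kp},\qquad\langle n_{kp},Z_k(x)-Z_k(p)\rangle=K(x,p).$$

The projection onto $\{z:\langle n_{kp},z-Z_{k+1}(p)\rangle\ge0\}$ sends $Z_k(p)$ to $Z_{k+1}(p)$. If $c$ is small enough, it fixes both $Z_k(x)$ and $Z_{k+1}(x)$ for every $x\in X\setminus\{p\}$. Hence $M|X|=O(\varepsilon^{-d-5})$ projections of bounded size carry $Z_0$ to $Z_M$ on $X$.

Since $Z_0(x)$ is within $O(\varepsilon)$ of $(x,0,0)$, the second block of the image of $(x,0,0)$ is within $O(\varepsilon)$ of $Tx$. By nonexpansiveness, this holds on the whole cube. Finally, use Lemma 2.1(1) with $\rho=\varepsilon$ to multiply this block by $1-\varepsilon$, add $T_00$, and write it in the first $m$ coordinates, clearing the others as before. □

*Remark 3.6.* The scope of these results is as follows.

(1) Theorem 3.3 fails for $\delta=1$. A projection that preserves the distance between two points also preserves their difference. Thus no relaxation product interchanges two distinct points.

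(2) Theorem 3.4 determines the exponent of $\varepsilon$ for every fixed $\delta<1$. We have not optimized the logarithmic exponent $17$, and we do not know whether the exponent of $\varepsilon$ is also $d$ when $\delta=1$.

(3) The dimension $w$ grows with $N$ or $1/\varepsilon$, although it is at most the size plus $d+m$. The constants depend on $d$ and $m$ and deteriorate as $\delta\to1$.

## 4. Applications

By a *residual network* we mean a composition of blocks (1.5) on some $\mathbb R^w$, restricted to $\mathbb R^d$ and followed by the projection onto $\mathbb R^m$. Its weights are the entries of the matrices $A$. Every such network is nonexpansive.

**Theorem 4.1.** *Fix $d,m\ge1$ and $L>1$. For every nonexpansive $T:[0,1]^d\to\mathbb R^m$ and every sufficiently small $\varepsilon>0$, there exists a residual network $\Phi$ with at most $C\varepsilon^{-d}\log^{17}(1/\varepsilon)$ nonzero weights such that*

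$$\|L\Phi(x)-Tx\|\le\varepsilon,\quad\forall x\in[0,1]^d.\tag{4.1}$$

*For each such $\varepsilon$, some $T$ requires at least $c\varepsilon^{-d}/\log(1/\varepsilon)$ nonzero weights. The constants depend only on $d,m,L$.*

*Proof.* Apply Theorem 3.4 to $f=T/L$, with $\delta=1/L$ and accuracy $\varepsilon/L$. Each projection (1.4) is a block (1.5), and a composition of blocks is the case $\mu_k=1$ of (1.2). □

**Theorem 4.2.** *Let $G:\mathbb R^d\to\mathbb R^d$ be a contraction with coefficient $\delta\in(0,1)$ and fixed point $x^*$, and let $r>0$. For $0<\varepsilon<1/4$, there exists a relaxation product $\Pi$ on some $\mathbb R^w$, of size at most $C(d,\delta,r)\,\varepsilon^{-d}\log^{17}(1/\varepsilon)$, such that*

$$\|\Pi^nx-G^nx\|\le\varepsilon\tag{4.2}$$

*for all $n\ge0$ and all $x\in\mathbb R^d$ with $\|x-x^*\|\le r$.*

*Proof.* Apply Theorem 3.3 on a grid, as in Theorem 3.4(1). We obtain $\Pi$, with range in $\mathbb R^d$, such that $\|\Pi y-Gy\|\le(1-\delta)\varepsilon$ whenever $y\in\mathbb R^d$ and $\|y-x^*\|\le r+1$. If (4.2) holds for $n$, then $\Pi^nx$ lies in this ball. Therefore

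$$\|\Pi^{n+1}x-G^{n+1}x\|\le(1-\delta)\varepsilon+\delta\|\Pi^nx-G^nx\|\le\varepsilon,$$

and the result follows by induction. □

In particular, Theorem 4.2 applies in $\mathbb R^d$ to any fixed contractive step of (1.3). The iterates of that step, started in the given ball, are reproduced within $\varepsilon$ for all time by the cyclic relaxation method for one sparse system of linear inequalities. The bound on the size of this system depends on the pseudocontractions and inclusions only through the contraction coefficient of the step.
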